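# Short Proofs of Corrected Accuracy Bounds for Block Langevin Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Block Langevin diffusion (BLD) models an analog sampler that evolves one block of variables at a time. Burns, Hou and Huang (2025) state that, under a log-Sobolev inequality, one cycle of BLD contracts the KL-divergence at the rate guaranteed for the full diffusion. **That theorem is false as stated, so it cannot be proved at full strength.** A two-dimensional Gaussian refutes it, together with its randomized and finite-variation counterparts.

We prove corrected versions of all three results for potentials with Lipschitz gradient. The corrected bounds hold for every step duration, and for ideal devices they recover the claimed exponents exactly as the duration tends to zero. The cyclic theorem follows from two short lemmas, without induction over blocks. The same lemmas bound the bias caused by device variation.

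## 1 Introduction

A physical system that relaxes to equilibrium can serve as a sampler. When a problem has more variables than such a device can hold, a digital host freezes most of them and lets the device evolve the rest. Burns, Hou and Huang (2025), cited below as BHH, model this large-neighborhood local search (LNLS) as a block Langevin diffusion.

Let the target $\pi\propto e^{-\beta f}$ satisfy a log-Sobolev inequality (LSI) with constant $\gamma$, and write $H(\mu)=D_{\mathrm{KL}}(\mu\Vert\pi)$. Let $\mu_n$ be the law after $n$ block steps. For $b$ blocks with durations $\lambda_i$ and selection probabilities $\phi_i$, Theorems 1 and 2 of BHH assert

$$H(\mu_n)\le e^{-2\gamma\beta^{-1}\phi_{\min}\lambda_{\min}n}H(\mu_0)\qquad\text{(randomized)},\tag{1}$$

$$H(\mu_{kb})\le e^{-2\gamma\beta^{-1}\lambda_{\min}k}H(\mu_0)\qquad\text{(cyclic)}.\tag{2}$$

Their Theorem 3 derives a 2-Wasserstein bound for imperfect devices.

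These bounds overlook the coupling between blocks. If $\pi$ concentrates near a diagonal, freezing one coordinate nearly freezes the other, however long the device runs. A valid rate must depend on more than the parameters in (1) and (2). We use the Lipschitz constant $L$ of $\nabla f$, which BHH already assume finite in their treatment of device variation.

This paper makes three contributions.

1. We prove (1) and (2) in corrected form (Theorems 1 and 2). The idea is to find a nearby law of smaller divergence and account for the displacement one block at a time.
2. We obtain a finite-variation bound by keeping one more term in the same calculation (Theorem 3). For small variation, its bias does not grow with time.
3. We refute the three original statements and show that the corrected contraction factors depend on the step duration in the right way (Propositions 1 and 2).

## 2 Background

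### 2.1 Related Works

BHH is the closest work, and we know of no earlier correction or alternative proof of its bounds. Its cyclic argument is a long induction on marginal and conditional divergences. Its variation argument uses exponential moments and a weighted Pinsker inequality. None of these is needed here. Ding et al. (2021) earlier analyzed a discrete-time random coordinate method for strongly log-concave targets.

For the Gibbs sampler, Ascolani, Lavenant and Zanella (2024) proved entropy contraction under strong log-concavity by splitting a triangular transport map into block moves. Power (2026) extended this to non-uniform selection. Lemma 3 borrows their splitting idea and applies it to the optimal map. Goyal, Deligiannidis and Kantas (2025) give conductance bounds for Gibbs samplers under isoperimetry. Blanca and Rafid (2026) prove entropy contraction for systematic scans of discrete systems of bounded degree.

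Our two basic lemmas also adapt known ideas. Lemma 1 comes from the length estimate of Otto and Villani (2000), and is a transport form of the Hamilton–Jacobi hypercontractivity of Bobkov, Gentil and Ledoux (2001). Lemma 2 is a block version of the coupling of Arnaudon, Thalmaier and Wang (2006), combined with the shifted chain rule of Altschuler and Chewi (2023). We prove all three lemmas below.

### 2.2 Langevin Diffusion

Suppose $\nabla f$ is Lipschitz, and let $\operatorname{FI}(\mu)=\int\|\nabla\log(\mu/\pi)\|^2d\mu$. The LSI reads $\operatorname{FI}\ge2\gamma H$. We use three classical facts, none of which involves blocks.

**(F1) Dissipation and speed** (Ambrosio, Gigli and Savaré, 2008, §§10.4, 11.2). Let $\mu$ have finite second moment and $H(\mu)<\infty$. The Fokker–Planck flow $\partial_s\nu_s=\nabla\cdot(\nu_s\nabla\log(\nu_s/\pi))$ from $\nu_0=\mu$ satisfies

$$H(\nu_s)=H(\mu)-\int_0^s\operatorname{FI}(\nu_r)\,dr,\qquad W_2(\mu,\nu_s)\le\int_0^s\sqrt{\operatorname{FI}(\nu_r)}\,dr .$$

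**(F2) Talagrand's inequality** (Otto and Villani, 2000; Bobkov et al., 2001). Under the LSI, every $\mu$ with $H(\mu)<\infty$ has finite second moment, and $W_2^2(\mu,\pi)\le2H(\mu)/\gamma$.

**(F3) Girsanov's entropy bound** (Lehec, 2013, Proposition 1). Let $W$ be a Brownian motion in some filtration, $a$ a progressively measurable process, and $\mathbb W$ the Wiener measure on $[0,t]$. Then

$$D_{\mathrm{KL}}\Big(\operatorname{Law}\big(W+\textstyle\int_0^\cdot a_s\,ds\big)\,\Big\Vert\,\mathbb W\Big)\le\tfrac12\,\mathbb E\displaystyle\int_0^t\|a_s\|^2ds .$$

All our rates are expressed through

$$\rho(\tau)=\frac{2\gamma\tau}{\beta+2\gamma\tau}.$$

The next lemma, proved in Appendix A, turns the LSI into a comparison law.

**Lemma 1 (Nearby Descent).** *Suppose $\nabla f$ is Lipschitz and the LSI holds. If $H(\mu)<\infty$ and $\tau>0$, there is a law $\nu$ such that*

$$H(\nu)+\frac{\beta}{4\tau}W_2^2(\mu,\nu)\le(1-\rho(\tau))\,H(\mu).$$

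## 3 Main Results

### 3.1 LNLS as Block Sampling

Partition the coordinates of $\mathbb R^d$ into $b$ blocks, with coordinate projections $U_1,\dots,U_b$. A step on block $i$ runs

$$dX_s=-U_i\,g(X_s)\,ds+\sqrt{2/\beta}\;U_i\,dW_s\tag{3}$$

for time $\lambda_i>0$. Here $g$ is the Lipschitz vector field implemented by the device, and $\mathcal E=\nabla f-g$ is its error. The device is *ideal* if $\mathcal E=0$. We take $H(\mu_0)<\infty$ and make two assumptions.

**Assumption 1.** $\nabla f$ is $L$-Lipschitz.

**Assumption 2.** $\pi\propto e^{-\beta f}$ satisfies $\operatorname{FI}\ge2\gamma H$ with $\gamma>0$.

We assume neither convexity nor an LSI for the conditional laws.

Given the frozen coordinates, an ideal step is the Langevin diffusion for the corresponding conditional law of $\pi$. Its kernel $P_i$ therefore preserves $\pi$, and $H(\mu P_i)\le H(\mu)$ by data processing.

The following lemma, also proved in Appendix A, lets us replace the initial law by a better one at a quadratic cost.

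**Lemma 2 (Block Shift).** *Run (3) on $[0,t]$ along a fixed sequence of blocks, and let $U(s)$ be the projection active at time $s$. Let $(X_0,V)$ be independent of $W$, with $X_0+V\sim\nu$. Let $u_s$ be a function of $s$ and $V$ such that $U(s)u_s=u_s$ and $\int_0^tu_s\,ds=V$. Put $w_s=\int_s^tu_r\,dr$. Then*

$$H(\operatorname{Law}X_t)\le H(\nu)+\frac\beta4\,\mathbb E\int_0^t\big(\|u_s\|+L\|w_s\|+\|\mathcal E(X_s)\|\big)^2ds .$$

### 3.2 Randomized Block Langevin Diffusion

In randomized BLD (RBLD), each step independently selects block $i$ with probability $\phi_i>0$. Since only one block moves, we divide the displacement from Lemma 1 among the possible choices.

**Lemma 3 (Block Splitting).** *Let $H(\mu),H(\nu)<\infty$, and let $T$ be the optimal map from $\mu$ to $\nu$ for quadratic cost. Let $\nu_i$ be the image of $\mu$ under $S_i(x)=x+U_i(T(x)-x)$. Then*

$$\sum_{i=1}^bH(\nu_i)\le(b-1)H(\mu)+H(\nu)+\beta L\,W_2^2(\mu,\nu).$$

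Applying Lemma 2 to each $\nu_i$ gives the corrected form of (1). Both proofs are in Appendix B.

**Theorem 1 (RBLD Convergence).** *Under Assumptions 1 and 2, ideal RBLD satisfies*

$$H(\mu_n)\le\big(1-\phi_{\min}\,\rho(\tau_R)\big)^nH(\mu_0),\qquad\tau_R=\frac{\lambda_{\min}}{1+8L\lambda_{\min}} .$$

### 3.3 Cyclic Block Langevin Diffusion

Cyclic BLD (CBLD) visits the blocks in a fixed order. Every coordinate moves during a cycle, so Lemma 3 is unnecessary. Write $\Lambda=\sum_i\lambda_i$.

**Theorem 2 (CBLD Convergence).** *Under Assumptions 1 and 2, ideal CBLD satisfies*

$$H(\mu_{kb})\le\big(1+2\gamma\beta^{-1}\tau_C\big)^{-k}H(\mu_0),\qquad\tau_C=\frac{\lambda_{\min}}{\big(1+L\sqrt{\lambda_{\min}\Lambda}\big)^2} .$$

*Proof.* Consider a cycle started from $\mu$. Take $\nu$ from Lemma 1 with $\tau=\tau_C$, and let $(X_0,X_0+V)$ be an optimal coupling of $\mu$ and $\nu$. Set $u_s=U_iV/\lambda_i$ while block $i$ is active. Then $\int_0^\Lambda u_s\,ds=V$, $\int_0^\Lambda\|u_s\|^2ds\le\|V\|^2/\lambda_{\min}$, and $\|w_s\|\le\|V\|$. By Minkowski's inequality,

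$$\int_0^\Lambda(\|u_s\|+L\|w_s\|)^2ds\le\big(\lambda_{\min}^{-1/2}+L\sqrt\Lambda\big)^2\|V\|^2=\frac{\|V\|^2}{\tau_C}.\tag{4}$$

Lemmas 2 and 1 now give

$$H(\operatorname{Law}X_\Lambda)\le H(\nu)+\frac{\beta}{4\tau_C}W_2^2(\mu,\nu)\le\frac{H(\mu)}{1+2\gamma\beta^{-1}\tau_C}.$$

Apply this to each of the $k$ cycles. ∎

**Observations:** Take $\lambda_i=\lambda$ and $\phi_i=1/b$, and let $\lambda\to0$ with $k\lambda=t$ fixed. After $kb$ steps, both contraction factors tend to $e^{-2\gamma t/\beta}$, which is the factor claimed in (1) and (2). For long steps the two guarantees differ. The effective duration $\tau_R$ increases to $1/(8L)$, whereas $\tau_C$ peaks at $\lambda=1/(L\sqrt b)$ and then decays like $1/\lambda$. Section 4 shows that both effects occur.

### 3.4 Finite Variation

We adopt the error model of BHH and, as they do, set $\lambda_i=\lambda$ and $\phi_i=1/b$.

**Assumption 3.** $\|\mathcal E(x)\|^2\le M^2\|x\|^2+B^2$ for all $x$.

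**Theorem 3 (Finite-Variation Convergence).** *Suppose Assumptions 1–3 hold. Let $\tau=\tau_R$ for RBLD and $\tau=\tau_C$ for CBLD. Fix $\theta\in(0,1)$ and put*

$$r=\rho\big((1-\theta)\tau\big),\qquad A=\frac{\beta b\lambda}{4\theta r},\qquad\varepsilon^2=\sup_{s\le kb\lambda}\mathbb E\|\mathcal E(X_s)\|^2 .$$

*Then $\varepsilon<\infty$, $H(\mu_{kb})\le e^{-rk}H(\mu_0)+A\varepsilon^2$, and*

$$W_2(\mu_{kb},\pi)\le\sqrt{2/\gamma}\,\Big(e^{-rk/2}\sqrt{H(\mu_0)}+\sqrt A\,\varepsilon\Big).$$

*If moreover $16AM^2\le\gamma$, then for every $k$,*

$$\varepsilon^2\le2B^2+4M^2\big(\mathbb E_\pi\|x\|^2+2H(\mu_0)/\gamma\big).$$

The proof is in Appendix C.

**Observations:** For small $M$, the bias is $O(M+B)$ uniformly in time, and no dissipativity is required. Section 4 shows that dissipativity cannot replace the restriction on $M$.

## 4 Counterexamples and Sharpness

A Gaussian target already contradicts the original bounds.

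**Proposition 1 (Coupled Gaussian).** *Let $d=b=2$, $\lambda_i=\lambda$, $K>0$, and*

$$f(x)=\tfrac12\|x\|^2+\tfrac K2(x_1-x_2)^2,$$

*so that $\gamma=\beta$ and $L=1+2K$. Let $\mu_0$ be $\pi$ translated by $(1,1)$, so that $H(\mu_0)=\beta$. With $\eta=\min\{\lambda,1/(1+K)\}$, ideal RBLD and CBLD both satisfy*

$$W_2(\mu_n,\pi)\ge\sqrt2\,(1-\eta)^n,\qquad H(\mu_n)\ge(1-\eta)^{2n}H(\mu_0).$$

*Proof.* Condition on the sequence of blocks, and let $(m_1,m_2)$ be the current mean. With $a=e^{-(1+K)\lambda}$, a step on block 1 fixes $m_2$ and replaces $m_1$ by

$$a\,m_1+(1-a)\tfrac{K}{1+K}\,m_2 .$$

The coefficients are nonnegative and sum to $1-\frac{1-a}{1+K}\ge1-\eta$. Block 2 is symmetric. Hence both coordinates of the mean are at least $(1-\eta)^n$ after $n$ steps, and averaging over sequences preserves this. The distance between means is at most $W_2$, which proves the first bound. The second follows from (F2). ∎

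For a numerical instance, take $\beta=4$, $K=9$, $\lambda=1$, $\phi_i=1/2$ and $n=4$. Both (1) and (2) claim $H(\mu_4)/H(\mu_0)\le e^{-4}<0.02$. The ratio is in fact at least $0.9^8>0.43$.

This instance also meets the additional hypotheses of BHH's Theorem 3. The potential is smooth and dissipative with $m=1$, and we have $\beta>2/m$, $\int e^{\|x\|^2}d\mu_0<\infty$ and $k\lambda=2>1$. With $M=B=0$, that theorem claims $W_2(\mu_4,\pi)\le\sqrt2\,e^{-2}<0.2$. The distance is at least $\sqrt2\cdot0.9^4>0.9$.

Letting $K\to\infty$ shows more. For any $\lambda$ and $n$, no contraction factor below one can depend only on the parameters in (1) and (2). Also, one step removes at most a fraction $2\eta\le4\min\{\lambda,1/L\}$ of the initial divergence. On this family, with uniform selection, the fraction guaranteed by Theorem 1 is therefore optimal up to an absolute constant.

Each of the two original proofs contains an invalid step. The randomized proof treats the selected block as independent of the state *during* the step, although it is independent only of the state at the start. The cyclic proof applies its inductive hypothesis to the marginal law of the first $b-1$ blocks. That marginal need not contract at the stated rate, because its drift depends on the frozen last block.

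The next example, proved in Appendix D, is in the spirit of Powell's (1973) example for cyclic minimization. It shows that the $1/\lambda$ decay in Theorem 2 cannot be removed from a one-cycle bound.

**Proposition 2 (Long Cyclic Steps).** *There are $\alpha>0$ and a potential $f$ on $\mathbb R^3$ satisfying Assumptions 1 and 2, with $\gamma=\alpha\beta$ for every $\beta$, such that the following holds. For each common duration $\lambda\ge4$ there are initial laws for which ideal three-block CBLD satisfies*

$$\liminf_{\beta\to\infty}\frac{H(\mu_3)}{H(\mu_0)}\ge1-\frac2\lambda .$$

Finally, take $f(x)=\|x\|^2/2$ on $\mathbb R^2$ and $g(x)=(x_1-Mx_2,\;x_2+Mx_1)$. This field satisfies Assumption 3 and is dissipative, since $\langle g(x),x\rangle=\|x\|^2$. With $a=e^{-\lambda}$ and $c=(1-a)M$, one cycle multiplies the mean by

$$\begin{pmatrix}a&c\\-ac&a-c^2\end{pmatrix}.$$

If $c\ge2$, the trace is below $-2$, so the mean can grow exponentially. A time-uniform bias bound must therefore restrict $M$.

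## 5 Conclusion

**Findings:** An LSI alone gives no uniform rate for BLD. With a Lipschitz gradient, both selection rules converge exponentially at every step duration, and the rates claimed by BHH reappear in the limit of short steps. A single path shift handles both rules and device error.

**Limitations:** Theorems 1–3 replace the statements of BHH and do not establish them as printed. Our sharpness results concern the dependence on step duration for a fixed number of blocks. We do not treat time discretization.

**Directions for Future Work:** We do not know whether the factor $\sqrt b$ in $\tau_C=\lambda/(1+L\lambda\sqrt b)^2$ is necessary. An analogous factor appears in the analysis of cyclic coordinate descent by Beck and Tetruashvili (2013).

## References

- J. M. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520, 2023.
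- L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.
- M. Arnaudon, A. Thalmaier and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.* 130, 2006.
- F. Ascolani, H. Lavenant and G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858, 2024.
- D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- A. Beck and L. Tetruashvili. On the convergence of block coordinate descent type methods. *SIAM J. Optim.* 23, 2013.
- A. Blanca and M. T. Rafid. Optimal mixing of the systematic scan dynamics via approximate tensorization of entropy. arXiv:2609.05750, 2026.
- S. Bobkov, I. Gentil and M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.* 80, 2001.
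- M. X. Burns, Q. Hou and M. C. Huang. Provable accuracy bounds for hybrid dynamical optimization and sampling. *ICLR*, 2025. arXiv:2410.06397.
- Z. Ding, Q. Li, J. Lu and S. J. Wright. Random coordinate Langevin Monte Carlo. *COLT*, 2021.
- A. Goyal, G. Deligiannidis and N. Kantas. Mixing time bounds for the Gibbs sampler under isoperimetry. arXiv:2506.22258, 2025.
- J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 2013.
- F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173, 2000.
- M. J. D. Powell. On search directions for minimization algorithms. *Math. Programming* 4, 1973.
- S. Power. Non-uniform random scans in Gibbs sampling and CAVI. arXiv:2609.00408, 2026.

# Supplementary Materials

## A Descent and Shift Lemmas

### A.1 Proof of Lemma 1

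If $H(\mu)=0$, take $\nu=\mu$. Otherwise let $q=1-\rho(\tau)\in(0,1)$ and run the flow in (F1). The function $H(\nu_s)$ is continuous, and it tends to zero by the LSI. Stop at the first time it equals $q^2H(\mu)$, and call the resulting law $\nu$. At almost every earlier time, the LSI gives

$$\sqrt{\operatorname{FI}(\nu_s)}\le\frac{\operatorname{FI}(\nu_s)}{\sqrt{2\gamma H(\nu_s)}}=-\sqrt{\frac2\gamma}\,\frac{d}{ds}\sqrt{H(\nu_s)} .$$

Integrating yields $W_2^2(\mu,\nu)\le\frac2\gamma(1-q)^2H(\mu)$. Since $\frac{\beta}{2\gamma\tau}(1-q)=q$,

$$H(\nu)+\frac\beta{4\tau}W_2^2(\mu,\nu)\le\big(q^2+q(1-q)\big)H(\mu)=qH(\mu).\qquad∎$$

### A.2 Proof of Lemma 2

Put $Y_s=X_s+w_s$, so that $Y_0\sim\nu$ and $Y_t=X_t$. Define

$$a_s=U(s)\big(\nabla f(Y_s)-g(X_s)\big)-u_s,\qquad\widetilde W_s=W_s+\sqrt{\beta/2}\int_0^sa_r\,dr .$$

Then $\|a_s\|\le\|u_s\|+L\|w_s\|+\|\mathcal E(X_s)\|$. Since $U(s)a_s=a_s$, equation (3) becomes

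$$dY_s=-U(s)\nabla f(Y_s)\,ds+\sqrt{2/\beta}\;U(s)\,d\widetilde W_s .$$

This is the ideal equation driven by $\widetilde W$. Its drift is Lipschitz and its noise is additive, so it can be solved path by path: $Y_t=\Phi(Y_0,\widetilde W)$ for a measurable map $\Phi$. Because ideal steps preserve $\pi$, this map sends $\pi\otimes\mathbb W$ to $\pi$. Data processing and the chain rule give

$$H(\operatorname{Law}Y_t)\le D_{\mathrm{KL}}\big(\operatorname{Law}(Y_0,\widetilde W)\,\Vert\,\pi\otimes\mathbb W\big)=H(\nu)+\mathbb E\,D_{\mathrm{KL}}\big(\operatorname{Law}(\widetilde W\mid Y_0)\,\Vert\,\mathbb W\big).$$

Conditionally on $Y_0$, the process $W$ is a Brownian motion in the filtration generated by $(X_0,V)$ and $W$. By (F3), the last term is at most $\frac\beta4\mathbb E\int_0^t\|a_s\|^2ds$. ∎

## B Randomized Block Langevin Diffusion

### B.1 Proof of Lemma 3

We use two standard transport facts (Ambrosio et al., 2008, §§5.5, 6.2).

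- **Brenier and Alexandrov theorems.** Between densities $\mu,\nu$ with finite second moments, the optimal map exists and has the form $T=\nabla\psi$ with $\psi$ convex. It is injective on a set of full $\mu$-measure. At $\mu$-almost every point, $\psi$ has a second-order expansion with symmetric Hessian $\nabla T\succeq0$.
- **Change of variables.** Let $S$ be injective and approximately differentiable on a set of full $\mu$-measure. Its image law has a density if and only if $\det\nabla S\ne0$ holds $\mu$-almost everywhere. That density then equals $\mu(x)/|\det\nabla S(x)|$ at $S(x)$.

Write $H(\mu)=\beta\int f\,d\mu-h(\mu)+\text{const}$, where $h$ is differential entropy. All laws here have finite second moments. Their potential terms are therefore finite and their entropies are less than $+\infty$. By hypothesis, $h(\mu)$ and $h(\nu)$ are finite.

*Entropy.* Since $\nu$ has a density, $\nabla T\succ0$ on a set $\Omega$ of full $\mu$-measure. For distinct $x,x'\in\Omega$ we have $\langle T(x)-T(x'),x-x'\rangle>0$. Otherwise $\psi$ would be affine on $[x,x']$, contradicting its expansion at $x$.

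If $S_i(x)=S_i(x')$, then $x-x'$ lies in block $i$ and $U_iT(x)=U_iT(x')$, so this inner product vanishes. Hence $S_i$ is injective on $\Omega$. Its Jacobian determinant is that of the diagonal block $(\nabla T)_{ii}$, which is positive.

Fischer's inequality states that $\det Q\le\prod_i\det Q_{ii}$ for positive definite $Q$. Combined with change of variables, it gives

$$\sum_i\big(h(\nu_i)-h(\mu)\big)=\int\sum_i\log\det(\nabla T)_{ii}\,d\mu\ge\int\log\det\nabla T\,d\mu=h(\nu)-h(\mu).$$

*Potential.* With $v=T(x)-x$, two applications of Assumption 1 give

$$\sum_i\big(f(x+U_iv)-f(x)\big)\le\langle\nabla f(x),v\rangle+\tfrac L2\|v\|^2\le f(x+v)-f(x)+L\|v\|^2 .$$

Integrate against $\mu$, multiply by $\beta$, and subtract the entropy inequality. ∎

### B.2 Proof of Theorem 1

Consider a step started from $\mu$. Take $\nu$ from Lemma 1 with $\tau=\tau_R$, and take $T$ and $\nu_i$ from Lemma 3.

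For a step on block $i$, apply Lemma 2 with displacement $V_i=U_i(T(X_0)-X_0)$. Let $\sigma=\min\{\lambda_{\min},1/L\}$, and set $u_s=V_i/\sigma$ on $[0,\sigma]$ and $u_s=0$ afterwards. Then $w_s$ also vanishes after time $\sigma$, so

$$\int_0^{\lambda_i}(\|u_s\|+L\|w_s\|)^2ds\le\sigma(\sigma^{-1}+L)^2\|V_i\|^2\le(\lambda_{\min}^{-1}+4L)\|V_i\|^2.\tag{5}$$

Since $\sum_i\mathbb E\|V_i\|^2=W_2^2(\mu,\nu)$, Lemmas 2, 3 and 1 yield

$$\sum_iH(\mu P_i)\le(b-1)H(\mu)+H(\nu)+\frac\beta4\big(\lambda_{\min}^{-1}+8L\big)W_2^2(\mu,\nu)\le\big(b-\rho(\tau_R)\big)H(\mu).\tag{6}$$

Each difference $H(\mu)-H(\mu P_i)$ is nonnegative. By convexity of $H$,

$$H\Big(\sum_i\phi_i\,\mu P_i\Big)\le H(\mu)-\phi_{\min}\sum_i\big(H(\mu)-H(\mu P_i)\big)\le\big(1-\phi_{\min}\rho(\tau_R)\big)H(\mu).$$

Apply this to each of the $n$ steps. ∎

## C Proof of Theorem 3

Since $g$ is Lipschitz and $\mu_0$ has finite second moment, second moments stay bounded on finite time intervals. Thus $\varepsilon<\infty$.

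Repeat the proofs of Theorems 1 and 2, using Lemma 1 with parameter $(1-\theta)\tau$. Bound the integrand in Lemma 2 by

$$\frac{(\|u_s\|+L\|w_s\|)^2}{1-\theta}+\frac{\|\mathcal E(X_s)\|^2}{\theta}.$$

For CBLD, (4) shows that a cycle takes $\mu$ to a law $\mu'$ with

$$H(\mu')\le(1-r)H(\mu)+\frac{\beta b\lambda}{4\theta}\varepsilon^2=(1-r)H(\mu)+rA\varepsilon^2 .$$

For RBLD, (5) shows that the coefficient $\lambda^{-1}+8L$ in (6) becomes $\frac{\lambda^{-1}+4L}{1-\theta}+4L\le\frac1{(1-\theta)\tau_R}$. Averaged over the uniformly chosen block, the error term is at most $\beta\lambda\varepsilon^2/(4\theta)$. One step therefore gives

$$H(\mu')\le(1-r/b)H(\mu)+(r/b)A\varepsilon^2 .$$

Iterating either recursion proves the KL bound, and (F2) gives the $W_2$ bound.

It remains to bound $\varepsilon$. The recursions give $H\le H(\mu_0)+A\varepsilon^2$ at the start of every CBLD cycle and every RBLD step. At intermediate times, apply Lemma 2 with $V=0$ and $u=0$, and use convexity for RBLD. This shows that $H$ rises by at most $\beta b\lambda\varepsilon^2/4\le A\varepsilon^2$. By (F2), for all $s\le kb\lambda$,

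$$\mathbb E\|X_s\|^2\le2\,\mathbb E_\pi\|x\|^2+\frac4\gamma\big(H(\mu_0)+2A\varepsilon^2\big).$$

Assumption 3 now gives

$$\varepsilon^2\le B^2+2M^2\Big(\mathbb E_\pi\|x\|^2+\frac{2H(\mu_0)}\gamma\Big)+\frac{8AM^2}{\gamma}\varepsilon^2 .$$

If $16AM^2\le\gamma$, the last term is at most $\varepsilon^2/2$, and rearranging completes the proof. ∎

## D Proof of Proposition 2

*The potential.* Let $Q(x)=x_2(x_1-x_3)+x_3^2/2$. Choose a smooth $\chi:\mathbb R\to(0,\infty)$ with $\chi(z)=z$ for $z\ge1/20$, and set

$$f(x)=\|x\|^2\,\chi\big(Q(x)/\|x\|^2\big),\qquad f(0)=0 .$$

This function is 2-homogeneous, and it is smooth and positive away from the origin. Its Hessian is bounded there, so $\nabla f$ is Lipschitz.

*The LSI.* Write $\pi_\beta$ for the target at inverse temperature $\beta$. The radial map $F(x)=x\sqrt{2f(x)}/\|x\|$ and its inverse are 1-homogeneous and smooth away from the origin, hence Lipschitz. Since $\|F\|^2/2=f$, the image of $\pi_1$ under $F$ has a density bounded between positive constants relative to the standard Gaussian.

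The Gaussian satisfies an LSI. This property survives such bounded changes of density (the Holley–Stroock principle) and Lipschitz images (Bakry, Gentil and Ledoux, 2014, Chapter 5). So $\pi_1$ satisfies an LSI with some constant $\alpha>0$, and scaling gives $\gamma=\alpha\beta$ for $\pi_\beta$.

*The noiseless cycle.* Let $p=(1-1/\lambda,0,1)$ and $p'=(1-1/\lambda,1,1)$. On the segment between them, $Q\ge1/4$ and $\|x\|^2\le3$, so $f=Q$ in a neighborhood of the segment. Start a noiseless cycle at $p$.

1. Block 1 does not move, since $\partial_1f(p)=0$.
2. Block 2 moves at speed $-\partial_2f=1/\lambda$ and reaches $p'$ at the end of its step.
3. Block 3 does not move, since $\partial_3f(p')=0$.

The potential falls from $f(p)=1/2$ to $f(p')=1/2-1/\lambda$.

*Adding noise.* Take $\mu_0=\mathcal N(p,I/\beta)$. By homogeneity, $H(\mu_0)-\beta\,\mathbb E_{\mu_0}f$ does not depend on $\beta$, so $H(\mu_0)/\beta\to f(p)$. By Grönwall's inequality, $\mu_3$ converges weakly to $\delta_{p'}$ as $\beta\to\infty$. For $a\in(0,1)$, the variational formula for relative entropy gives

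$$H(\mu_3)\ge a\beta\,\mathbb E_{\mu_3}f-\log\mathbb E_{\pi_\beta}e^{a\beta f}=a\beta\,\mathbb E_{\mu_3}f+\tfrac32\log(1-a).$$

Since $f$ is continuous and nonnegative, $\liminf_{\beta\to\infty}H(\mu_3)/\beta\ge af(p')$. Let $a\to1$ and divide by $f(p)$. ∎
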